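# Sparsity Alone Suffices: Near-Optimal Nyström Training for Every Kernel and Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $s$ be the number of columns of a kernel matrix needed to approximate, uniformly within $\epsilon$, any predictor with coefficients in the $\ell_1$ ball. We prove that, up to logarithmic factors, this many landmarks also suffice to train such a predictor. For every Mercer kernel and every convex Lipschitz loss, $\tilde O(ns)$ kernel evaluations give an $\epsilon$-optimal machine with $\tilde O(s)$ terms. No rank, coherence or restricted eigenvalue assumption is needed. For the uniform and margin losses, the kernel may be arbitrary. More generally, every $m\times n$ zero-sum game can be solved from $\tilde O((m+n)s)$ entries, without knowing $s$. This improves the classical bound $\tilde O((m+n)/\epsilon^2)$ whenever mixed strategies admit substantially sparser approximations than random sampling provides. Lower bounds show that the number of landmarks is nearly optimal for each individual kernel.

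## Introduction

The Nyström method (Williams and Seeger 2001) avoids forming a kernel matrix by reading only the columns indexed by a set of landmarks. Its theory is well developed for Hilbert-norm regularization, where the number of landmarks is governed by the spectrum (Bach 2013; El Alaoui and Mahoney 2015; Fernández, Woodruff, and Yasuda 2019).

Xu et al. (2015) proposed that for $\ell_1$-regularized machines, sparsity should take the place of low rank. Their analysis assumes a restricted eigenvalue condition and passes through the spectral error of the approximate matrix. It therefore still needs eigenvalue decay to obtain few landmarks. They leave classification for future work. Behind their proposal lies a basic question: *if the predictors of a kernel can be represented with few landmarks, can they also be trained with few landmarks?*

In this paper, we answer this question affirmatively. Our main theorem concerns arbitrary matrix games, for which the best general bound on entry queries is $\tilde O((m+n)/\epsilon^2)$ (Grigoriadis and Khachiyan 1995; see also Clarkson, Hazan, and Woodruff 2012). The factor $1/\epsilon^2$ is the support size obtained by sampling from a mixed strategy (Lipton and Young 1994). We replace it by the best support size that the given matrix allows.

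The closest earlier results use stronger access to the matrix. Greedy approximation in Hilbert space attains rates given by metric entropy (Siegel and Xu 2022; Li and Siegel 2024), but each step searches the entire dictionary. Recent improvements for games and for optimization over the $\ell_1$ ball count exact matrix-vector products or gradients (Karmarkar, O'Carroll, and Sidford 2025, 2026; Bullins et al. 2026). Alon et al. (2023) relate boosting to discrepancy and count calls to a weak learner. One such operation can require the whole matrix. In the entry model, Maiti et al. (2023) treat games whose exact equilibria have small support, which is a different promise from ours.

## Nyström Approximation for Sparse Kernel Machines

Let $K=[\kappa(\mathbf x_i,\mathbf x_j)]\in[-1,1]^{n\times n}$. We call $K$ *Mercer* if it is symmetric positive semidefinite. With $B_1$ the unit $\ell_1$ ball, we consider

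$$\min_{\alpha\in B_1}F(K\alpha),\tag{1}$$

where $F$ is known, convex and 1-Lipschitz for $\|\cdot\|_\infty$. Other radii follow by scaling. Examples include the root mean squared error and the average hinge and logistic losses. For $y\in[-1,1]^n$, two further examples are the *uniform loss* $\|z-y\|_\infty$ and the *margin loss* $-\min_i y_iz_i$.

The last two are zero-sum games. For $A\in[-1,1]^{m\times n}$, an *$\epsilon$-equilibrium* is a pair of probability vectors $(u,x)$ with

$$\max_i(Ax)_i-\min_j(A^\top u)_j\le\epsilon .$$

**Definition 1** The *sparsity* $s(A,\epsilon)$ is the least positive integer $s$ such that for every $x\in B_1$ there is an $x'\in\mathbb R^n$ with at most $s$ nonzero entries and $\|A(x-x')\|_\infty\le\epsilon$.

No bound is imposed on the coefficients of $x'$. In particular, $s(A,\epsilon)\le\max\{1,\operatorname{rank}A\}$.

A *line* is a row or a column, and the landmarks are the indices of the lines read. Given lists $I$ of rows and $J$ of columns and a scale $\gamma>0$, we use the regularized Nyström prediction

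$$\widehat A_{ij}=A_{iJ}\,(\gamma^2\mathrm{Id}+A_{IJ}^\top A_{IJ})^{-1}A_{IJ}^\top A_{Ij}.\tag{2}$$

We never require $\widehat A$ to be close to $A$. We require only that each row have small total squared error on the columns that the optimizer selects. This will let us choose each new landmark from $\tilde O(s)$ isolated entries.

## Main Results

Throughout, $0<\epsilon\le1/2$, and $\tilde O$ hides powers of $\log(mn/\epsilon)$. We count entries read. Arithmetic, including the solution of explicit convex programs, is exact and is not charged.

**Theorem 1** *There is a randomized algorithm that, given $\epsilon$ and entry access to any $A\in[-1,1]^{m\times n}$, returns an $\epsilon$-equilibrium with probability one. Let $s=s(A,\epsilon)$, which the algorithm does not know. In expectation it reads $\tilde O(s)$ lines and $\tilde O(s^2)$ further entries, and hence*

$$\tilde O\big((m+n)\,s\big)$$

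*entries in total. The output is supported on the lines read. The same bounds, with $s=s(K,\epsilon)$, hold for solving (1) within $\epsilon$ under the uniform or margin loss.*

**Theorem 2** *Let $s=s(K,\epsilon)$ and let $F$ be any loss as in (1). With probability at least $2/3$, one can find an $\epsilon$-optimal $\widehat\alpha\in B_1$ with $\tilde O(s)$ nonzero entries from*

*(a) $\tilde O(ns)$ kernel evaluations, if $K$ is Mercer;*

*(b) $\tilde O(n(s+1/\epsilon))$ kernel evaluations, if $K$ is arbitrary and $s$ is given.*

The next theorem states in what sense these bounds are optimal.

**Theorem 3** *(a) For every $K$ with $s=s(K,\epsilon)>1$, there is a target $y\in KB_1$ such that every $\alpha$ with $\|K\alpha-y\|_\infty\le\epsilon$ has at least $s$ nonzero entries.*

*(b) Let $s\ge2$, $n\ge8s$ and $\epsilon\le1/(2s)$. Solving (1) within $\epsilon$ under the uniform loss, with probability $1/2$ on all Mercer matrices of rank at most $s$, requires $n(s-1)/32$ evaluations in the worst case.*

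*(c) Let $n\ge\max\{8,1/\epsilon\}$. Doing the same under the mean absolute loss on all matrices of rank one requires $n/(12\epsilon)$ evaluations.*

Thus the additional $1/\epsilon$ in Theorem 2(b) is necessary.

**Corollary 1** *In Theorems 1 and 2, $s$ may be replaced by the following quantities.*

| Matrix | Quantity |
|---|---|
| Arbitrary | $\epsilon^{-2}$ |
| Boolean, with rows of fixed VC dimension $d\ge2$ | $\epsilon^{-2d/(d+1)}$ |
| Totally unimodular, or $A_{ij}=\langle\phi_i,\psi_j\rangle$ with vectors of norm at most 1 | $\epsilon^{-1}$ |
| Mercer, with $\lambda_k\le nk^{-p}$ for fixed $p>1$ and eigenvector entries at most $\sqrt{\tau/n}$ in magnitude | $(\tau/\epsilon)^{1/p}$ |
| Entrywise within $\epsilon/2$ of a matrix of rank $k\ge1$ | $k$ |

**Remark.** The first row recovers the classical bound for games up to logarithms. The fourth is the spectral setting of Xu et al. (2015). We do not use their bound $O(\lambda_{k+1}\sqrt{n/m}\log n)$ on the spectral error with $m$ landmarks, which fails as stated. For $K=(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$ with a Hadamard eigenbasis, $\tau=1$ and $\lambda_2=1/2$, yet any $m<n$ landmarks leave error $(n+1)/(2m+2)$.

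## Analysis

We first convert sparsity into a bound on minors, and then prove the results in order.

Several devices come from earlier work:

- The volume comparison is in the spirit of Lovász, Spencer, and Vesztergombi (1986) and Li and Siegel (2024).
- Determinant potentials for row sampling appear in Cohen, Musco, and Pachocki (2016), and the doubling of sampling weights in Clarkson (1995).
- Pivoting on large residuals is cross approximation (Bebendorf 2000). Karmarkar, O'Carroll, and Sidford (2025) likewise charge failed steps to an improving model of the matrix.
- The optimizer uses totally corrective updates (Warmuth, Liao, and Rätsch 2006) and second-order penalties (Cesa-Bianchi, Mansour, and Stoltz 2007; Steinhardt and Liang 2014).

### Sparsity and Minors

Call a real matrix *$(r,\epsilon)$-thin* if, for every $k\ge1$, each $k\times k$ submatrix $W$ satisfies

$$\det(W)^2\le e^r(\epsilon^2rk)^k .$$

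Thinness is preserved by transposition, by selecting, repeating or negating lines, and by increasing $r$. An $(r,\epsilon)$-thin matrix is also $(c^2r,\epsilon/c)$-thin for $c\ge1$, so constant factors in the accuracy are harmless. Our upper bounds use sparsity only through part (a) of the next lemma.

**Lemma 1** *(a) Every $A\in[-1,1]^{m\times n}$ is $(81h,\epsilon)$-thin, where $h=\lceil s(A,\epsilon)\log(5n/\epsilon)\rceil$.*

*(b) A sum of two $(r,\epsilon)$-thin matrices is $(16r,\epsilon)$-thin.*

*(c) If all $k\times k$ minors have magnitude at most $\Gamma^k$, for every $k$, then the matrix is $(\lceil\Gamma/\epsilon\rceil,\epsilon)$-thin.*

*Proof.* (a) The span of $s$ columns meets $[-2,2]^m$ in a set with an $\ell_\infty$ $\epsilon$-net of size at most $(5/\epsilon)^s$. Hence $AB_1$ is covered by $e^h$ cubes of side $4\epsilon$, and so is $WB_1$ for any $k\times k$ submatrix $W$. The volume of $WB_1$ is $2^k|\det W|/k!$, so

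$$|\det W|\le e^h(2\epsilon k)^k.$$

This suffices for $k\le h$. For $k>h$, the $h$-th elementary symmetric function of the eigenvalues of $W^\top W$ is the sum of the $\binom kh^2$ squared minors of order $h$. Maclaurin's inequality gives

$$(\det(W)^2)^{h/k}\le\binom kh e^{2h}(2\epsilon h)^{2h}\le(4e^3\epsilon^2hk)^h,$$

and $4e^3<81$.

(b) The determinant of a $k\times k$ sum expands into $\binom{2k}k\le4^k$ signed products of complementary minors. Each product has magnitude at most $e^r(\epsilon^2rk)^{k/2}$.

(c) Use $\Gamma\le\epsilon r$ and $(r/k)^k\le e^r$. ∎

**Lemma 2** *If $W$ is $(r,\epsilon)$-thin and $B_{ij}=\sqrt{\nu_i\nu'_j}\,W_{ij}$ with $\nu,\nu'\ge0$, then*

$$\log\det(\mathrm{Id}+B^\top B)\le r+3\epsilon^2r\|\nu\|_1\|\nu'\|_1 .$$

*Proof.* By Cauchy–Binet, the determinant is the sum of all squared minors of $B$. Those of order $k$ contribute at most $e^r(\epsilon^2rk\|\nu\|_1\|\nu'\|_1)^k/(k!)^2$. Use $k^k\le3^kk!$ and sum over $k\ge0$. ∎

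### Predicting Adaptively Chosen Columns

A *predictor* announces a matrix $\widehat A^t$ and then receives a requested column $j_t$, for $t=1,\dots,T$. Requests may depend on $A$ and on all earlier random choices.

**Lemma 3** *Let $A\in\mathbb R^{N\times N}$ be $(r,\epsilon)$-thin. Let $T\ge4r$ and $\ell\ge\log_2(2N)$ be integers, and put $\gamma=30\epsilon\sqrt{rT\ell}$. There is a predictor that reads $O(T\ell)$ lines and aborts with probability at most $2e^{-T\ell}$. On the requests that it answers,*

$$\sum_t\min\{(A-\widehat A^t)_{ij_t}^2,\ \gamma^2\}\le3\gamma^2\ell\qquad\text{for every row }i.\tag{3}$$

*Proof.* For lists $I,J$, with repetitions allowed, put $W=A_{IJ}/\gamma$ and $D(I,J)=\det(\mathrm{Id}+W^\top W)$. Writing $+$ for appending an index, define

$$R(i\mid I,J)=\frac{D(I+i,J)}{D(I,J)}\ge1,\qquad C(j\mid I,J)=\frac{D(I,J+j)}{D(I,J)}\ge1 .$$

The number $D(I,J)$ is the determinant of $\begin{pmatrix}\mathrm{Id}&W\\-W^\top&\mathrm{Id}\end{pmatrix}$. Bordering this matrix with both $i$ and $j$ gives the Schur complement $\begin{pmatrix}R&\delta\\-\delta&C\end{pmatrix}$, where $\delta=(A_{ij}-\widehat A_{ij})/\gamma$ and $\widehat A_{ij}$ is given by (2). Hence $D(I+i,J+j)=D(I,J)(RC+\delta^2)$, that is,

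$$R(i\mid I,J+j)=R+\frac{\delta^2}{C},\qquad C(j\mid I+i,J)=C+\frac{\delta^2}{R}.\tag{4}$$

In particular, $R$ is nondecreasing in $J$, and $C$ is nondecreasing in $I$.

*The predictor.* It keeps lists $I,J$, initially empty, and reads every line placed in them. Each row passes through *episodes* of levels $0,1,2,\dots$. To start an episode of level $l$ for row $i$, store the current $I$ as its *reference list* $I'$. Then toss a coin with heads probability $\min\{1,2^l/N\}$.

- On heads, append $i$ to $I$. The row is predicted exactly from then on and has no further episodes.
- On tails, predict the row throughout the episode by (2), using $I'$ and the current $J$.

Begin by starting level 0 for all rows, one at a time. Before each announcement, apply the following rules until neither applies.

1. If a row $i\notin I$ has $R(i\mid I',J)>2$, end its episode and start its next one.
2. If a column $j$ has $C(j\mid I,J)>2$, append it to $J$.

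Every requested column is also appended to $J$. Abort if $|I|$ reaches $36T\ell$ or $|J|$ reaches $2T$.

*The error.* At each request, $C(j\mid I',J)\le C(j\mid I,J)\le2$. By (4), the request raises $R(i\mid I',J)$ by at least $\delta^2/2$. This ratio is still at most 2 just before the last request of an episode. Thus the earlier requests of the episode have $\sum\delta^2\le2$, and the last adds at most 1 to $\sum\min\{\delta^2,1\}$. A row has at most $\ell$ episodes with tails, which proves (3).

*The abort probability.* Up to and including the moment of an abort, Lemma 2 gives

$$\log D(I,J)\le r+3\epsilon^2r\cdot72T^2\ell/\gamma^2\le T/2 .$$

So $\log_2D<T$. Each use of rule 2 more than doubles $D$, and hence $|J|<2T$.

Number the episodes in order of starting. Episode $k$ has row $i_k$, reference list $I_k$, heads probability $\pi_k$ and coin $\xi_k\in\{0,1\}$. For a *fixed* list $J^*$, let $Z_k(J^*)$ indicate that $R(i_k\mid I_k,J^*)>2$. This indicator is determined before $\xi_k$ is tossed, however the requests are chosen.

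Conditionally on the past, $\mathbb Ee^{-\xi_k}\le e^{-\pi_k/2}$ and $\mathbb Ee^{\xi_k}\le e^{2\pi_k}$. Apply the maximal inequality for nonnegative supermartingales, with a union bound over the at most $e^{2T\ell}$ lists of length at most $2T$. With probability at least $1-2e^{-T\ell}$, at all times and for all such $J^*$,

$$\sum_kZ_k(J^*)\pi_k\le2\sum_kZ_k(J^*)\xi_k+6T\ell,\qquad \sum_k\xi_k\le2\sum_k\pi_k+T\ell .$$

Now take $J^*$ to be the current $J$. Since

$$D(I,J)=\prod_{k:\,\xi_k=1}R(i_k\mid I_k,J),$$

we have $\sum_kZ_k(J)\xi_k<T$. Every ended episode has $Z_k(J)=1$, by monotonicity. The level-0 probabilities sum to 1, and every other episode has at most twice the probability of its ended predecessor. Therefore

$$\sum_k\pi_k\le1+2(2T+6T\ell)\le17T\ell .$$

It follows that $|I|\le35T\ell$, so no abort occurs. ∎

### Proof of Theorem 1

We first treat skew-symmetric matrices.

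**Proposition 1** *Let $G=-G^\top\in\mathbb R^{N\times N}$ be $(r,\epsilon)$-thin, for a given positive integer $r$. With probability at least $7/8$, one can find a probability vector $p$ with $\max_i(Gp)_i\le16\epsilon$. The procedure reads $O(r\ell^4)$ columns, including the support of $p$, and $O(r^2\ell^8)$ further entries, where $\ell=O(\log(2Nr))$.*

Let $\ell$ be the least positive integer with $2^\ell\ge3(N+2\cdot10^5r\ell^3)$, and set

$$T=10^5r\ell^3,\quad M=N+2T,\quad\eta=\frac{\ell}{\epsilon T},\quad\Lambda=8\ell,\quad\gamma=30\epsilon\sqrt{rT\ell}.$$

Then $\eta\gamma\le1/10$ and $\gamma\ge4\epsilon r$. The algorithm has $T$ rounds. Each round selects one column and passes it as a request to the predictor of Lemma 3. We stop if the predictor aborts. Squares and exponentials of vectors are taken coordinatewise.

The next lemma selects the columns.

**Lemma 4** *Given probability vectors $q_1,\dots,q_T$, presented adaptively, one can select columns $g_t$ of $G$ and compute vectors $d_t$ such that*

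$$q_t^\top g_t-\eta\,q_t^\top d_t^2\le\epsilon,\qquad\|d_t\|_\infty\le\gamma,\qquad\Big\|\sum_td_t^2\Big\|_\infty\le3\gamma^2\ell .\tag{5}$$

*Apart from the predictor, this reads $O(T)$ columns and $O(T^2\ell^2)$ further entries in expectation.*

*Proof.* Sampling cannot detect rare large entries, so we truncate them in a way that preserves skew symmetry. Keep a set $U$, initially empty, and the skew-symmetric approximation

$$S=G_{*U}G_{UU}^{-1}G_{U*}.$$

Let $\Pi$ project entry $(i,j)$ of a matrix onto $[S_{ij}-\gamma/2,\,S_{ij}+\gamma/2]$. Then $\Pi G$ is skew-symmetric.

Fix a round, with $q=q_t$ and current prediction $\widehat G$. Put $E=\Pi G-\Pi\widehat G$, so that $|E_{ij}|\le\min\{\gamma,|(G-\widehat G)_{ij}|\}$. Define

$$\mu_j=(q^\top\Pi G)_j,\qquad h_j=(q^\top\Pi\widehat G)_j,\qquad\sigma_j^2=\sum_iq_iE_{ij}^2 .$$

All $h_j$ are known, $|\mu_j-h_j|\le\gamma$, and $\sum_jq_j\mu_j=0$. We describe an *attempt* that, with probability at least $1/2$, returns a $j$ with

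$$\mu_j-\eta\sigma_j^2\le\epsilon.\tag{6}$$

If some $h_j\le-\gamma$, return that $j$. Otherwise $\epsilon-\mu_j\le3\gamma$ for all $j$. Consider the levels $u=\epsilon/2,\epsilon,2\epsilon,\dots$ not exceeding $3\gamma$. There are at most $\ell$ of them, since $\gamma/\epsilon\le T/(10\ell)$. Every $x\le3\gamma$ satisfies $x\le\epsilon/2+\sum_uu\,\mathbf 1[x\ge u]$. Averaging this with $x=\epsilon-\mu_j$ shows that some level has

$$q\{j:\mu_j\le\epsilon-u\}\ge\frac{\epsilon}{2\ell u}.$$

At each level, draw $4\ell u/\epsilon$ independent candidates from $q$. With probability at least $1-e^{-2}$, some candidate has $\mu_j\le\epsilon-u$ at its own level.

To test candidate $j$ at level $u$, draw $k=\lceil24\ell/(\eta u)\rceil$ fresh rows $i\sim q$. Let $\bar Y$ be the sample mean of $Y=E_{ij}-\eta E_{ij}^2/2$. We have $|\eta Y|\le1$ and $\mathbb EY^2\le2\sigma_j^2$. Use $\mathbb Ee^{\theta Y}\le\exp(\theta\,\mathbb EY+\theta^2\,\mathbb EY^2)$ at $\theta=\pm\eta/4$. With probability at least $1-2e^{-3\ell}$, this gives $|\bar Y-\mathbb EY|\le\eta\sigma_j^2/2+u/2$, and so

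$$\mu_j-\eta\sigma_j^2\ \le\ h_j+\bar Y+u/2\ \le\ \mu_j+u .$$

Return any candidate whose middle expression is at most $\epsilon$. There are at most $3T$ tests, so the attempt fails with probability at most $e^{-2}+6Te^{-3\ell}<1/2$. Each level costs $O(\ell^2/(\eta\epsilon))=O(T\ell)$ entries.

Now read the returned column $j$.

- If some $i$ has $|(G-S)_{ij}|>\gamma/2$, read column $i$, add $i,j$ to $U$, and make a new attempt.
- Otherwise column $j$ of $\Pi G$ equals column $j$ of $G$. Check (6) exactly. If it holds, let $g_t$ and $d_t$ be column $j$ of $G$ and of $E$, respectively.

If the check fails, or no candidate was returned, make a new attempt. The conditions (5) follow from (6) and (3).

By the Schur complement formula, each enlargement of $U$ multiplies $\det G_{UU}$ by $(G-S)_{ij}^2>4\epsilon^2r^2$. After $r$ enlargements we would have $|U|=2r$ and

$$\det(G_{UU})^2>(4\epsilon^2r^2)^{2r}>e^r(2\epsilon^2r^2)^{2r},$$

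contradicting thinness. Each successful attempt finishes a round or enlarges $U$. The expected number of attempts is therefore at most $2(T+r)$. ∎

*Proof of Proposition 1.* We work in $\mathbb R^M=\mathbb R^N\times\mathbb R^T\times\mathbb R^T$. The last two blocks will keep the coefficients positive. Round $t$ produces $g_t,d_t$, a step size $c_t\in(0,1]$ and a vector $\rho_t\in\mathbb R^M$. With $\mathbf e_k$ the unit vectors, define

$$b_t=(\eta c_tg_t,0,0),\qquad V_t=\operatorname{span}\{b_k+\Lambda(0,\mathbf e_k,-\mathbf e_k):k\le t\},$$

$$\omega_t=\exp\Big(\sum_{k\le t}\rho_k^2\Big),\qquad P_t=\sum_{k\le t}\big(\rho_k^2+3\eta^2(d_k^2,0,0)\big),$$

$$\Phi_t=\min\Big\{\sum_{i=1}^M\exp(x_i-P_{t,i}):\ x\in b_1+\dots+b_t+V_t\Big\}.$$

The last two blocks make the objective coercive on this affine space, so a minimizer $x_t$ exists. Initially $x_0=0$ and $\Phi_0=M$. Round $t$ proceeds as follows.

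1. Let $\tilde q$ be the probability vector proportional to $\exp(x_{t-1}-P_{t-1})$. Let $q_t$ be its first block, normalized. Obtain $g_t,d_t$ from Lemma 4.
2. Define the norm
$$|\rho|_t=\max\Big\{2\|\rho\|_\infty,\ \Big(\tfrac TM\,\omega_{t-1}^\top\rho^2\Big)^{1/2}\Big\}.$$
3. Take the largest $c_t\le1$ for which $b_t+V_{t-1}$ contains a vector of norm at most 1. Let $\rho_t$ be such a vector.

*The penalties are small.* Since $e^y\le1+2y$ on $[0,1]$, each round increases $\|\omega_t\|_1$ by at most $2M/T$. Thus $\|\omega_T\|_1\le3M\le e^\ell$. Together with (5), this gives $P_{T,i}\le\ell+9\eta^2\gamma^2\ell\le2\ell$.

*The potential grows slowly.* For $|\rho|\le1/2$ and $0\le y\le1/100$,

$$e^{\rho-\rho^2-3y}\le(1+\rho)(1-2y)\le1+\rho-y .$$

Optimality of $x_{t-1}$ gives $\tilde q\perp V_{t-1}$, so $\tilde q^\top\rho_t=\tilde q^\top b_t$. Let $\beta\le1$ be the mass of the first block of $\tilde q$. Testing the point $x_{t-1}+\rho_t$ yields

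$$\frac{\Phi_t}{\Phi_{t-1}}\le1+\beta\eta\big(c_t\,q_t^\top g_t-\eta\,q_t^\top d_t^2\big)\le1+\eta\epsilon ,$$

by (5) and $0<c_t\le1$. Hence $\Phi_T\le e^{2\ell}$, and all coordinates of $x_T$ are at most $4\ell$. Write

$$x_T=\Big(\eta\sum_tc_t(1+z_t)g_t,\ \Lambda z,\ -\Lambda z\Big).$$

Then $|z_t|\le1/2$. So the weights $w_t=c_t(1+z_t)$ satisfy

$$w_t\ge c_t/2,\qquad\sum_tw_tg_t\le4\epsilon T\,\mathbf 1.\tag{7}$$

*At least half of the rounds have $c_t=1$.* We use the theorem of Kiefer and Wolfowitz (1960): for a subspace of $\mathbb R^N$ of dimension at most $T$, there is a probability vector $\pi$ with $\|y\|_\infty^2\le T\pi^\top y^2$ on that subspace. Apply it to the span of the $g_t$, and put

$$\nu_i=4T\pi_i+\tfrac TM\omega_{T,i}\quad(i\le N),\qquad\theta_k=4+\tfrac TM(\omega_{T,N+k}+\omega_{T,N+T+k})\quad(k\le T).$$

Then $\|\nu\|_1,\|\theta\|_1\le7T$. For $y$ in that span and every $t$,

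$$|(y,\Lambda z,-\Lambda z)|_t^2\le\nu^\top y^2+\Lambda^2\theta^\top z^2.\tag{8}$$

Let $B$ be the matrix with entries $B_{it}=\sqrt{\nu_i}\,\eta c_tg_{t,i}/(\Lambda\sqrt{\theta_t})$ and columns $B_t$. Gram–Schmidt, applied to $B$ stacked on the identity, gives

$$\det(\mathrm{Id}+B^\top B)=\prod_t\Big(1+\min_{\zeta}\Big\{\big\|B_t+\sum_{k<t}\zeta_kB_k\big\|_2^2+\|\zeta\|_2^2\Big\}\Big).$$

If $c_t<1$, every vector in $b_t+V_{t-1}$ has $|\cdot|_t\ge1$. Substituting $z_k=\zeta_k\sqrt{\theta_t/\theta_k}$ into (8) then shows that the $t$-th minimum is at least $1/(\Lambda^2\theta_t)$.

At most $T/4$ rounds have $\theta_t>28$. If more than $T/2$ rounds had $c_t<1$, we would obtain

$$\log\det(\mathrm{Id}+B^\top B)\ge\frac T4\log\Big(1+\frac1{28\Lambda^2}\Big)\ge\frac T{116\Lambda^2}>13r .$$

But Lemma 2 bounds the same quantity by $r+3\epsilon^2r\cdot7T\cdot T\eta^2/(4\Lambda^2)<2r$. This proves the claim.

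Consequently $\sum_tw_t\ge T/4$, and normalizing the weights in (7) gives $Gp\le16\epsilon\mathbf 1$. Cut the procedure off after $64T$ attempts. By Markov's inequality and Lemma 3, it fails with probability at most $1/16+2e^{-T\ell}\le1/8$. ∎

To prove Theorem 1, use von Neumann's symmetrization

$$G_{(i,j),(i',j')}=A_{ij'}-A_{i'j}.$$

A line of $G$ costs two lines of $A$, and an entry costs two entries. If $p$ has marginals $(u,x)$, then $(Gp)_{(i,j)}=(Ax)_i-(A^\top u)_j$. By Lemma 1, $G$ is $(r_*,\epsilon/16)$-thin for some $r_*=O(s\log(n/\epsilon))$.

Run Proposition 1 at accuracy $\epsilon/16$ with $r=1,2,4,\dots$, cutting each run off at its stated budget. Each output can be checked exactly from the lines already read. Stop at the first valid one. Once $r\ge r_*$, each run fails with probability at most $1/8$, while the budgets grow as $r$ and $r^2$ up to logarithms. The expected cost is thus $\tilde O(r_*)$ lines and $\tilde O(r_*^2)$ further entries. The total is $\tilde O((m+n)s)$, because $s\le\min\{m,n\}$.

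The margin loss is the game with entries $-\sigma y_iK_{ij}$ and columns $(j,\sigma)$, where $\sigma=\pm1$. The uniform loss is the game with entries $\sigma'(\sigma K_{ij}-y_i)$, rows $(i,\sigma')$ and columns $(j,\sigma)$. The first consists of signed copies of $K$, and the second adds a matrix of rank at most one. Both are $(\tilde O(s),\epsilon)$-thin by Lemma 1, and the argument above uses nothing else. ∎

### Proof of Theorem 2

Let $K$ be $(r,\epsilon)$-thin with $r=\tilde O(s)$. It suffices to reach accuracy $O(\epsilon)$. We use one predictor for $K$ and one for $K^\top$. Their predictions will lie in $[-1,1]$, and the total squared error of each row will be at most a known number $\Gamma^2$.

*Predictors for (a).* Read the diagonal and run Cholesky elimination, always pivoting on the largest residual diagonal entry. Stop after the first $k\ge1$ steps for which that entry is at most $\Gamma=2\epsilon k$. We have $k\le r$. Otherwise the first $r$ pivots would all exceed $2\epsilon r$, giving a minor that violates thinness.

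From then on, predict by the current Nyström approximation $K-\Delta$, and pivot on each requested column with nonzero residual. A request $j$ lowers $\Delta_{ii}$ by $\Delta_{ij}^2/\Delta_{jj}\ge\Delta_{ij}^2/\Gamma$. Since $0\le\Delta_{ii}\le\Gamma$, the squared errors of row $i$ sum to at most $\Gamma^2$.

*Predictors for (b).* Increase $r$ to at least $1/\epsilon$. Use Lemma 3 with $\ell=\lceil\log_2(2n)\rceil$ and $T=C_0r\ell^4$ for a large constant $C_0$, and clip the predictions to $[-1,1]$. Since $\gamma\ge2$, we may take $\Gamma=\gamma\sqrt{3\ell}$. After an abort, or after $T$ requests, read all of $K$ and predict exactly. The error bound then holds surely.

*The optimization.* Put

$$H=\lceil\epsilon^{-2}\log(2n)\rceil,\qquad\eta=\epsilon/4,\qquad\pi=\min\{1,\Gamma\epsilon\}.$$

We use the rule Prod of Cesa-Bianchi, Mansour, and Stoltz (2007). Given gains $a_t\in\mathbb R^n$, it puts weight proportional to $\prod_{k<t}(1\pm\eta a_{k,i})$ on $\pm\mathbf e_i$ and plays the mean $v_t\in B_1$. If $\eta\|a_t\|_\infty\le1/2$, the inequalities $x-x^2\le\log(1+x)\le x$ give

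$$\Big\|\sum_ta_t\Big\|_\infty\le\sum_tv_t^\top a_t+\frac{\log(2n)}\eta+\eta\Big\|\sum_ta_t^2\Big\|_\infty.\tag{9}$$

Run two copies for $H$ rounds, playing $\alpha_t$ and $u_t$. In round $t$, let $z_t$ minimize $F(z)-u_t^\top z$ over $[-1,1]^n$. With probability $\pi$, draw $\sigma\mathbf e_j$ from the weights defining $\alpha_t$, request column $j$, and set

$$d_t=\sigma(K-\widehat K^t)\mathbf e_j/\pi .$$

Otherwise set $d_t=0$. Here $\widehat K^t$ is the prediction before the request. The vector $f_t=\widehat K^t\alpha_t+d_t$ has conditional mean $K\alpha_t$. Construct $f'_t$ with conditional mean $K^\top u_t$ in the same way. Give gain $f_t-z_t$ to the $u$-player and gain $-f'_t$ to the $\alpha$-player.

Whether $\pi=\Gamma\epsilon$ or $\pi=1$, we have $\|d_t\|_\infty\le1/\epsilon$ and $\|\sum_td_t^2\|_\infty\le4H$. Hence (9) applies to both players, and its last two terms total at most $8\epsilon H$.

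Bars denote averages over rounds, and $\mathbb E_t$ denotes expectation given the earlier rounds. For $\theta=\pm\epsilon/2$,

$$\mathbb E_t\exp(\theta d_{t,i}-\theta^2d_{t,i}^2)\le\exp(\theta\,\mathbb E_td_{t,i}).$$

It follows that $\mathbb E\exp(\theta H(\bar f-K\bar\alpha)_i)\le e^{\epsilon^2H}$. Summing over $i$ and both signs, and using Jensen's inequality, gives

$$\mathbb E\|\bar f-K\bar\alpha\|_\infty\le4\epsilon.\tag{10}$$

Let $\alpha_*$ minimize (1). By convexity, (9) for the $u$-player, and the choice of $z_t$,

$$F(\bar f)\le F(\bar z)+\|\bar f-\bar z\|_\infty\le F(K\alpha_*)+\frac1H\sum_tu_t^\top(f_t-K\alpha_*)+8\epsilon .$$

The sum has the same expectation as $\sum_t(\alpha_t-\alpha_*)^\top f'_t$, which is at most $8\epsilon H$ by (9) for the $\alpha$-player. With (10), we get $\mathbb EF(K\bar\alpha)\le F(K\alpha_*)+20\epsilon$.

Finally, apply Theorem 1 with the uniform loss, taking as target $\bar f$ clipped to $[-1,1]^n$. This gives a sparse $\widehat\alpha\in B_1$ with

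$$\|K\widehat\alpha-K\bar\alpha\|_\infty\le2\|\bar f-K\bar\alpha\|_\infty+\epsilon .$$

Its excess objective is nonnegative and has expectation at most $29\epsilon$.

Each predictor receives $\pi H\le2\Gamma\log(2n)/\epsilon$ requests in expectation. In (a) this is $\tilde O(r)$. In (b) it is $O(\ell^2\sqrt{rT})$, which is at most $T/100$ for large $C_0$. Lemma 3 and Markov's inequality, applied to the excess objective and to the costs, complete the proof. ∎

### Proof of Theorem 3

Part (a) is the minimality in Definition 1. For (b) and (c), it suffices to consider a deterministic algorithm making $Q$ queries to a random matrix.

(b) Give the points independent uniform labels from a set of size $k=s-1$. Let $K^0_{ij}$ indicate equality of labels. Block constructions of this type appear in Fernández, Woodruff, and Yasuda (2019). Obtain $K$ by giving a uniformly random point $i_*$ a new label, and let $y=\mathbf 1/s$. The optimum is zero, so success requires $\alpha_{i_*}\ge1/(2s)$. A feasible output has at most $2s$ such coordinates.

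Run the algorithm on $K^0$. Call a point *matched* once an off-diagonal query involving it returns 1. Consider an unmatched point that has appeared in fewer than $k/2$ queries. Given the transcript and all other labels, its label is uniform on at least $k/2$ values. Its next query therefore matches it with probability at most $2/k$.

Such matches number at most $4Q/k$ in expectation, and at most $4Q/k$ points appear in $k/2$ or more queries. The runs on $K$ and $K^0$ coincide unless $i_*$ is matched. The success probability is thus at most $(8Q/k+2s)/n$, which forces $Q\ge nk/32$.

(c) Let $K$ be zero except in a uniformly random column $j_*$, which has $b=\lceil2\epsilon n\rceil\le3\epsilon n$ ones in random positions. For $y=\mathbf 1$, the mean absolute loss is $1-\alpha_{j_*}b/n$. So success requires $\alpha_{j_*}\ge1/2$. Each query along the all-zero transcript hits a one with probability $b/n^2$. The success probability is therefore at most $3\epsilon Q/n+2/n$, which forces $Q\ge n/(12\epsilon)$. ∎

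### Proof of Corollary 1

It suffices to bound either $s$ or the thinness parameter $r$. The term $\tilde O(r^2)$ is harmless, since $\min\{r^2,mn\}\le(m+n)r$.

For the first two rows, approximate the positive and negative parts of $x$ separately. Sampling gives $s=O(\epsilon^{-2}\log(2m))$. Finite set systems of VC dimension $d\ge2$ have $\epsilon$-approximations of size $\tilde O(\epsilon^{-2d/(d+1)})$ (Matoušek, Welzl, and Wernisch 1993), and weights are handled by repeating points.

In the third row, all minors have magnitude at most 1, either by definition or by the Cauchy–Binet, Cauchy–Schwarz and Hadamard bounds. Lemma 1(c) applies.

In the fourth row, split $K$ after $k=\lceil(\tau/\epsilon)^{1/p}\rceil$ eigenvalues. The head has rank at most $k$ and entries in $[-1,1]$. The tail is positive semidefinite with diagonal at most $\tau k^{1-p}/(p-1)=O(\epsilon k)$. The three parts of Lemma 1 give $r=\tilde O(k)$.

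In the last row, Carathéodory's theorem applied to the rank-$k$ matrix gives $s\le k+1$. ∎

## Conclusion

We have shown that the number of landmarks needed to train a sparse kernel machine is, up to logarithms, the number needed to represent one. This holds for all convex Lipschitz losses with Mercer kernels, and for uniform regression, margin classification and zero-sum games with arbitrary matrices. For general losses with arbitrary kernels, a further $n/\epsilon$ evaluations are necessary in the worst case and, up to logarithms, sufficient.

Our bounds count kernel evaluations, and we have not optimized constants or logarithms. It remains open whether the total running time can also be brought down to $\tilde O(ns)$.
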